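# A Class of Secant Methods with Uniform Superlinear Rates for Linearly Constrained Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex function is to be minimized over a polyhedron using gradients only. Its Hessian has known spectral bounds and is Lipschitz continuous near the solution, which lies on one of the $N$ faces of a given dimension $q$. A randomized feasible method is shown to converge with the order of the secant method in $q$ variables. For fixed condition number, its expected additional cost is $O((q+1)\log 2N)$ gradient evaluations plus a start-up term logarithmic in the initial error. Strict complementary slackness is not needed, and no multiplier, slack or Hoffman constant enters the bound. A deterministic variant solves quadratic problems exactly with $O((q+1)\log 2N)$ gradients. For $q\ge6$ and large $N$ this is optimal among deterministic methods up to a constant factor. Only gradient evaluations are counted.

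## 1. Introduction

In [2] Best and Ritter minimize a function of $n$ variables subject to linear inequalities by mixing conjugate direction steps with accelerating steps. Let $p$ constraints be active at the solution and let $q=n-p$. Depending on the mixture, they obtain a two-step superlinear or a $(q+1)$-step cubic rate. Under a further condition on the iterates, every step is superlinear [2, Theorems 3–6]. These results require strict complementary slackness. They take effect only after an unspecified iteration at which the active set has settled.

For simple bounds, this waiting time is estimated for the projected gradient method in [15]. The estimates become infinite as the smallest multiplier or the smallest positive slack tends to zero. Identification in degenerate problems is studied in [4] and [5]. In [6] a linear rate governed by the dimension of the optimal face is obtained under strict complementarity. For equality constraints, where the face is known, a global bound of the form $(C/k)^k$ is proved in [10]. For quadratics with an $M$-matrix Hessian on the nonnegative orthant, a conjugate direction method terminates after as many iterations as the solution has positive components [12].

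Here we obtain a superlinear rate governed by $q$, for an arbitrary polyhedron, with a waiting time that does not depend on multipliers or slacks. We make the convexity and smoothness assumptions of [2, Section 5], with the spectral bounds known. We assume neither strict complementary slackness nor independence of the active constraints.

Let $N$ be the number of $q$-dimensional faces and let $\tau_q>1$ solve $t^{q+1}=t^q+1$. For given $q$, fixed condition number and a suitable unit of length, Theorem 2 bounds the expected number of gradients needed for accuracy $\varepsilon$ by

$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_q}+O((q+1)\log 2N)$$

plus a logarithmic start-up term. Eventually every step is superlinear and costs one gradient. Theorem 3 gives deterministic bounds. Theorem 4 treats a method which needs neither $q$ nor a list of faces; on the orthant its bound is independent of $n$. Theorem 5 shows that, for $q\ge6$ and large $N$, deterministic methods cannot avoid the product $q\log N$, even for quadratics.

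The number $\tau_q$ is the classical R-order of the secant method [16] when the steps remain uniformly independent [14, Section 11.3]; a stabilized version is given in [7]. For $q\ge2$ the order over $q+1$ steps, $\tau_q^{q+1}=\tau_q/(\tau_q-1)$, exceeds three. We do not claim that this order is new or optimal. The contribution is the uniform bound on the cost of not knowing the face, together with the matching lower bound. We do not estimate arithmetic work, and we do not treat the nonconvex case of [2, Section 6].

## 2. Notation and Statement of the Problem

A prime denotes transposition. Norms are Euclidean or spectral unless marked otherwise, $P_C$ is the projection onto a closed convex set $C$, and $\log^+t=\max\{0,\log t\}$. Let

$$R=\{x\in E^n\mid a_i'x\le b_i,\ i=1,\dots,m\}\ne\varnothing,\qquad \|a_i\|=1,$$

and put $P=P_R$. We seek the minimizer $z$ of $F$ over $R$. The Hessian of $F$ is denoted by $G$.

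*Assumption* I. $F$ is twice continuously differentiable on $E^n$, and all eigenvalues of $G(x)$ lie in $[\mu,\eta]$, where $0<\mu<\eta$.

*Assumption* II. There is $M>0$ with $\|G(x)-G(z)\|\le M\|x-z\|$ for all $x$.

Since $G$ is bounded, a Lipschitz condition near $z$ implies Assumption II. The algorithm uses $\mu$ and $\eta$ but not $M$.

We denote by $q$ the dimension of a face of $R$ containing $z$, and by $N$ the number of faces of that dimension. The set $R$ counts as a face. The smallest possible $q$ is $n$ minus the rank of the active constraints.

Put

$$\kappa=\frac\eta\mu,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \lambda=\frac M\mu,\qquad h(x)=x-\frac{2\nabla F(x)}{\mu+\eta}.$$

The Jacobian of $h$ has norm at most $\rho$, and $1/(1-\rho)\le\kappa$. For a nonempty closed convex $C$, the map $P_CPh$ is therefore a contraction. Let $z_C$ be its fixed point, so that $z_R=z$. One gradient evaluation gives both

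$$\delta_C(x)=\frac{\|x-P_CPh(x)\|}{1-\rho}\qquad\text{and}\qquad\delta(x)=\delta_R(x).$$

The contraction property yields

$$\|x-z_C\|\le\delta_C(x)\le\kappa\|x-z_C\|.\tag{1}$$

We use the following property of the accelerated gradient method [11, Section 3.3]. Started at $x\in R$, it uses $k$ gradients at points of $R$ and produces $\tilde x\in R$ with $F(\tilde x)-F(z)\le2\eta\|x-z\|^2/k^2$. By strong convexity, $k=\lceil4\sqrt\kappa\rceil$ gradients thus halve the distance to $z$.

## 3. Outline of the Algorithm

The algorithm works with a low-dimensional *trial set* $C$, which is a guess for a set containing $z$. A *policy* specifies how trial sets are chosen.

On $C$ we take secant steps toward $z_C$. We prefer $z_C$ to the minimizer of $F$ over $C$ because $\|z_C-z\|\le\kappa\operatorname{dist}(z,C)$, however large the multipliers are.

If $\delta_C$ becomes much smaller than $\delta$, then $z\notin C$ and $C$ is rejected. At that moment the error is at most a fixed multiple of $\operatorname{dist}(z,C)$. A fixed number of gradient steps then rules out every face which is no closer to $z$ than $C$ is. A suitable policy therefore needs only $O(\log N)$ guesses.

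Several ingredients are borrowed. Weighted secant equations are used in [8]. Bases of maximal volume, which appear in Lemmas 3 and 4, are the barycentric spanners of [1]. The counting argument for random guesses is the one used in [3]. The active set estimate in Section 6 follows [5], and Section 7 uses a resisting oracle in the sense of [13].

## 4. The Algorithm in Detail and Its Convergence

The policy supplies a constant $K\ge1$. Set

$$\theta=\frac1{6\kappa^2K},\qquad \nu=1+\lceil4\sqrt\kappa\rceil\lceil\log_2(\kappa/\theta)\rceil .$$

A point $u\in C$ *passes the test* if $\delta(u)\le2\kappa\delta_C(u)$. The algorithm stops as soon as it evaluates the gradient at a point with $\delta=0$.

Each cycle begins with a point $x\in R$ whose gradient is known. The first cycle begins with an arbitrary $x_0\in R$.

**Step I:** *Choice of the Trial Set.* In the first cycle, and after each rejection, the policy chooses a closed convex set $C$, possibly empty. Otherwise $C$ is retained.

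**Step II:** *Secant Steps.* If $\operatorname{dist}(x,C)>2\delta(x)$, reject $C$ and go to Step III. Otherwise compute the gradient at $u=P_Cx$. If $u$ fails the test, reject $C$ and go to Step III. If it passes, repeat the following.

(i) Among the matrices with $\|B\|\le\rho$, choose one minimizing $\max_i\|y_i-Bs_i\|/\delta_i^2$. The maximum is over all triples $(s_i,y_i,\delta_i)$ stored in this or earlier cycles. If there are none, take $B=0$.

(ii) Let $v$ be the unique solution of
$$v=P_CP\bigl(h(u)+B(v-u)\bigr),$$
and compute $\nabla F(v)$. If $v$ fails the test, reject $C$ and go to Step III.

(iii) Otherwise the step is *accepted*. Store $(v-u,\ h(v)-h(u),\ \delta(u))$. Call the step *fast* if $\delta(v)\le\delta(u)/2$ and *slow* otherwise. If $\delta(v)<\delta(u)$, replace $u$ by $v$. After $\nu$ consecutive slow steps in this cycle, go to Step III.

**Step III:** *Gradient Steps.* Let $\bar x$ have the least $\delta$ among $x$ and the points evaluated in Step II of this cycle. Starting at $P\bar x$, halve the distance to $z$ a total of $\lceil\log_2(\kappa/\theta)\rceil$ times as in Section 2. Compute the gradient at the resulting point $x^+$ and begin the next cycle there.

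Step III uses at most $\nu$ gradients, and by (1)

$$\delta(x^+)\le\theta\,\delta(\bar x)\le\theta\,\delta(x).\tag{2}$$

If every trial set lies in $R$, all gradients are evaluated at feasible points. For the accepted step with triple $(s_i,y_i,\delta_i)$, we write $\delta_i^+$ for $\delta(v)$. Assumption I is in force from now on.

**LEMMA 1.** *Let $u\in C$. Then $\delta_C(u)\le\delta(u)$. If $u$ fails the test, then $\delta(u)<2\kappa^2\operatorname{dist}(z,C)$.*

*Proof.* The first statement holds because $u=P_Cu$ and $P_C$ is nonexpansive. Since $P_CPh(z)=P_Cz$,
$$\|z_C-z\|\le\rho\|z_C-z\|+\operatorname{dist}(z,C),$$
and so $\|z_C-z\|\le\kappa\operatorname{dist}(z,C)$. If $u$ fails the test, (1) gives $\|u-z_C\|<\|u-z\|/2$. Hence $\|u-z\|<2\|z_C-z\|$, and another application of (1) completes the proof. ∎

**LEMMA 2.** *If a cycle rejects $C$, then $3K\delta(x^+)<\operatorname{dist}(z,C)$.*

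*Proof.* If $\operatorname{dist}(x,C)>2\delta(x)$, then $\operatorname{dist}(z,C)>\delta(x)$. Otherwise some point has failed the test and Lemma 1 applies. In both cases $\delta(\bar x)<2\kappa^2\operatorname{dist}(z,C)$. Now use (2). ∎

For the analysis we introduce a number $\beta$. It starts at $3\kappa\delta(x_0)$ and is halved after every fast step and every Step III.

**PROPOSITION 1.** (a) *Successive accepted steps satisfy $\delta_{i+1}\le\min\{\delta_i,\delta_i^+\}$.*

(b) *We have $3\kappa\delta(x)\le\beta$ at the start of a cycle, and $\delta(u)\le\beta$ throughout Step II.*

(c) *The first $k$ halvings of $\beta$ require at most $1+(2\nu+1)k$ gradients. Thus the algorithm converges at least linearly under every policy.*

*Proof.* The first point $u=P_Cx$ of a cycle has $\|u-z\|\le3\delta(x)$, so $\delta(u)\le3\kappa\delta(x)$. Within Step II, $\delta(u)$ never increases, and a fast step at least halves it. By (2), $3\kappa\delta(x^+)\le\delta(\bar x)/2$. Induction gives (a) and (b).

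Between two halvings there is at most one evaluation at $P_Cx$, there are at most $\nu$ secant steps, and Step III is executed at most once. Counting also the gradient at $x_0$, we obtain (c). ∎

## 5. Uniform Superlinear Rate of Convergence

Assumptions I and II hold throughout this section and the next. For an integer $d\ge0$ put

$$c=6\kappa^2(d+1),\qquad\alpha(t)=-\ln(c^2\lambda t).$$

The following lemma requires no independence of the steps.

**LEMMA 3.** *Take any $k\ge1$ accepted steps whose vectors $s_i$ span a space of dimension at most $d$. Number them $0,\dots,k-1$ in order of occurrence and put $\delta_k=\min\{\delta_{k-1},\delta_{k-1}^+\}$.*

(a) *If $\alpha(\delta_0)\ge0$, then $\alpha(\delta_k)\ge\tau_d^{\,k-2d}\alpha(\delta_0)$.*

(b) *If $0<t<1$, $\lambda\delta_0\le(t/c)^2$, and $\delta_i^+>t\delta_i$ for all $i<k$, then $k\le2d$.*

*Proof.* In an accepted step, $v$ is the fixed point of a $\rho$-contraction whose value at $u$ is $P_CPh(u)$. Hence $\|v-u\|\le\delta_C(u)\le\delta(u)$. Moreover $v\ne u$, for otherwise the test would give $\delta(u)=0$.

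Let $J$ be the Jacobian of $h$ at $z$. By Assumption II and (1), every stored triple satisfies
$$\|y_i-Js_i\|\le\lambda\bigl(\delta_i+\tfrac12\|s_i\|\bigr)\|s_i\|\le\tfrac32\lambda\delta_i^2 .$$
Since $J$ is admissible in (i), the matrix $B_j$ of step $j$ satisfies the same bound for all earlier triples. Therefore

$$\|(B_j-J)s_i\|\le3\lambda\delta_i^2\qquad(i<j).\tag{3}$$

The test and the equation defining $v$ give

$$\delta_j^+\le2\kappa^2\|y_j-B_js_j\|.\tag{4}$$

Let $1\ge\epsilon_0\ge\dots\ge\epsilon_{k-1}$ be numbers with $\epsilon_i\ge\lambda\delta_i$. We first show that

$$\prod_{i<j}\frac{\delta_i^+}{\delta_i}\le c^j\prod_{i<j-d}\epsilon_i\qquad(j\le k).\tag{5}$$

Put $w_i=s_i/(\epsilon_i\delta_i)$, so that $\|w_i\|\le1/\epsilon_i$. Let the span of the $s_i$ have dimension $d_0\le d$, and fix an orthonormal basis of it. Let $\Delta_j$ be the largest volume of a parallelepiped spanned by $d_0$ vectors chosen from this basis and $w_0,\dots,w_{j-1}$.

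By Cramer's rule, $w_j$ is a combination of the vectors realizing $\Delta_j$, with coefficients of modulus at most $\Delta_{j+1}/\Delta_j$. By (3) and $\|B_j-J\|\le2$, the matrix $B_j-J$ maps each of these vectors to one of norm at most $3$. Hence (4) gives
$$\frac{\delta_j^+}{\delta_j}\le2\kappa^2\epsilon_j\Bigl(\frac32+3d\,\frac{\Delta_{j+1}}{\Delta_j}\Bigr)\le c\,\epsilon_j\frac{\Delta_{j+1}}{\Delta_j}.$$
We have $\Delta_0=1$. By Hadamard's inequality, $\Delta_j$ is at most the product of the $1/\epsilon_i$ with $\max\{0,j-d\}\le i<j$. Multiplication yields (5).

(a) Take $\epsilon_i=\lambda\delta_i$, and write $\alpha_i=\alpha(\delta_i)$ and $\tau=\tau_d$. We prove $\alpha_j\ge\tau^{j-2d}\alpha_0$ by induction. For $j\le2d$ this follows from Proposition 1(a).

For $j>2d$ we have $c^j\le c^{2(j-d)}$, and the left side of (5) is at least $\delta_j/\delta_0$. Using $\tau-1=\tau^{-d}$, we obtain
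$$\alpha_j\ge\alpha_0+\sum_{i<j-d}\alpha_i\ge\alpha_0\Bigl(1+\tau^{-2d}\,\frac{\tau^{j-d}-1}{\tau-1}\Bigr)=\alpha_0\bigl(1-\tau^{-d}+\tau^{j-2d}\bigr).$$
This completes the induction.

(b) Take $\epsilon_i=(t/c)^2$. If $k>2d$, then (5) gives $t^k<c^k(t/c)^{2(k-d)}\le t^k$, which is impossible. ∎

Let $T(\varepsilon)$ be the number of gradient evaluations until a point with $\delta\le\varepsilon$ is found. Its projection onto $R$ is feasible and within $\varepsilon$ of $z$. Define

$$\Lambda_d(\varepsilon)=\frac{\ln^+\ln^+\bigl(\mu/(M\varepsilon)\bigr)}{\ln\tau_d},\qquad k_0=\bigl\lceil\log_2^+\bigl(12\kappa c^2\lambda\,\delta(x_0)\bigr)\bigr\rceil .$$

Recall that $\delta(x_0)\le\kappa\|x_0-z\|$.

**THEOREM 1.** *Suppose a run has $r<\infty$ rejections. Suppose also that its accepted steps can be divided into $g$ consecutive groups, each spanning a space of dimension at most $d$. Then:*

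(a) *For every $\varepsilon>0$,*
$$T(\varepsilon)\le\Lambda_d(\varepsilon)+6dg+3\nu(k_0+r+1).$$

(b) *If $F$ is quadratic, then $T(0)\le6dg+3\nu(r+1)$.*

(c) *If the run is infinite, the successive points $v_j$ at which the gradient is evaluated satisfy $\|v_{j+1}-z\|/\|v_j-z\|\to0$.*

*Proof.* (a) Consider the part of the run after the first $k_0$ halvings of $\beta$. There $\lambda\delta_i\le1/(4c^2)$, so $\alpha(\delta_i)>1$.

Suppose $k\ge1$ steps are accepted in this part while all values of $\delta$ still exceed $\varepsilon$. Applying Lemma 3(a) to one group after another gives
$$\tau_d^{\,k-2dg}\le\alpha(\varepsilon)\le\ln\bigl(\mu/(M\varepsilon)\bigr).$$
Thus at most $\Lambda_d(\varepsilon)+2dg+1$ accepted steps have to be counted.

By Lemma 3(b) with $t=1/2$, this part contains at most $2dg$ slow steps. It therefore meets at most $r+1+2dg/\nu$ cycles. Apart from its accepted steps, a cycle uses at most $\nu+2$ gradients. With Proposition 1(c),
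$$T(\varepsilon)\le1+(2\nu+1)k_0+\Lambda_d(\varepsilon)+2dg+1+(\nu+2)\Bigl(r+1+\frac{2dg}\nu\Bigr).$$
Since $\nu\ge2$, part (a) follows.

(b) Assumption II now holds for every $M>0$, and the run does not depend on $M$. We may thus take $k_0=0$. If a group contained $2d+1$ steps with $\delta_i^+>0$, then choosing first $t$ and then $M$ small would contradict Lemma 3(b). Hence there are at most $2dg+1$ accepted steps, and the preceding count holds without $\Lambda_d$.

(c) There are finitely many slow steps and rejections. From some point on, therefore, every evaluation belongs to a fast step in one and the same cycle, and $\delta_i\to0$. For each $t\in(0,1)$, Lemma 3(b) shows that $\delta_i^+>t\delta_i$ holds only finitely often. Now apply (1). ∎

It remains to choose policies for which $r$ is small. The first two take $q$ as given and keep a list which initially contains all $N$ faces of dimension $q$.

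Before each choice of a trial set, every face $\Phi$ with $\operatorname{dist}(x,\Phi)>\delta(x)$ is deleted from the list. A face containing $z$ is never deleted. If $C$ has just been rejected, then by Lemma 2 every remaining face satisfies

$$\operatorname{dist}(z,\Phi)\le2\delta(x)<\operatorname{dist}(z,C)/K.\tag{6}$$

*Policy* A. Let $K=1$, and draw $C$ uniformly from the list.

**THEOREM 2.** *Under Policy A all evaluations are at feasible points and, with $d=q$,*
$$\mathbb E\,T(\varepsilon)\le\Lambda_q(\varepsilon)+(6q+3\nu)(1+\ln N)+3\nu k_0 .$$
*For quadratic $F$, $\mathbb E\,T(0)\le(6q+3\nu)(1+\ln N)$. Every infinite run is superlinear in the sense of Theorem 1(c).*

*Proof.* Let $H_L=\sum_{i=1}^L1/i$ and $H_0=0$. We claim that, whatever the history, the expected number of draws starting with a list of length $L$ is at most $H_L$.

Order the list by distance from $z$. If the $i$th face is drawn and later rejected, at most $i-1$ faces remain, by (6). By induction, the expectation is at most
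$$1+\frac1L\sum_{i=1}^LH_{i-1}=H_L .$$
Thus $r<N$ in every run, and $\mathbb E(r+1)\le1+\ln N$. Apply Theorem 1 with one group for each trial set, so that $g=r+1$. ∎

To remove the randomness, we construct one affine subspace which is nearly as close to each point as a typical face of the list.

**LEMMA 4.** *Let $\Phi_1,\dots,\Phi_L$ be nonempty closed convex sets of dimension at most $q$. Let $\Omega$ be a closed ball and let $d\ge q$. Put*
$$j=\Bigl\lfloor L\,\frac{q+1}{d+2}\Bigr\rfloor+1,$$
*and let $t(x)$ be the $j$th smallest of the numbers $\operatorname{dist}(x,\Phi_i)$. Then there is an affine subspace $V$ of dimension at most $d$ with*
$$\operatorname{dist}(x,V)\le(q+2)\,t(x)\qquad\text{for all }x\in\Omega .$$

*Proof.* If $\dim\Omega\le d$, take its affine hull. Otherwise let $\epsilon>0$ and $t_\epsilon=t+\epsilon$. Choose $x_1,\dots,x_{d+2}\in\Omega$ maximizing the $(d+1)$-dimensional volume of their convex hull divided by $\prod_it_\epsilon(x_i)$. The maximum exists and is positive.

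Each $x_i$ is within $t(x_i)$ of at least $j$ of the sets, and $(d+2)j>L(q+1)$. Hence one set contains points $p_i$ with $\|x_i-p_i\|\le t(x_i)$ for $q+2$ indices $i$. These points are affinely dependent, say $\sum\gamma_ip_i=0$ and $\sum\gamma_i=0$ with $\gamma\ne0$.

Let $l$ maximize $|\gamma_i|t_\epsilon(x_i)$. Let $V_\epsilon$ be the affine hull of the $d+1$ points $x_i$ with $i\ne l$. Then
$$\operatorname{dist}(x_l,V_\epsilon)\le\frac{\|\sum\gamma_i(x_i-p_i)\|}{|\gamma_l|}\le(q+2)\,t_\epsilon(x_l).$$
Replacing $x_l$ by any $x\in\Omega$ cannot increase the maximized quotient. Therefore $\operatorname{dist}(x,V_\epsilon)\le(q+2)t_\epsilon(x)$.

The $d$-dimensional affine subspaces meeting $\Omega$ form a compact family. A limit of the $V_\epsilon$ along a sequence $\epsilon\to0$ has the required property. ∎

*Policy* B. Fix $d\ge q$ and let $K=q+2$. Take for $C$ the subspace of Lemma 4 for the current list and the ball with center $x$ and radius $\delta(x)$.

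This policy may evaluate gradients outside $R$.

**THEOREM 3.** *Under Policy B,*
$$T(\varepsilon)\le\Lambda_{2q}(\varepsilon)+(12q+3\nu)(1+\log_2N)+3\nu k_0\qquad\text{if }d=2q,$$
$$T(\varepsilon)\le\Lambda_q(\varepsilon)+(6q+3\nu)\bigl(1+(q+2)\ln N\bigr)+3\nu k_0\qquad\text{if }d=q.$$
*For quadratic $F$, the middle term alone bounds $T(0)$. Every infinite run is superlinear in the sense of Theorem 1(c).*

*Proof.* The ball contains $z$. By (6) and Lemma 4, a face surviving the rejection of $C$ has $\operatorname{dist}(z,\Phi)<t(z)$. Each rejection thus multiplies the length of the list by at most $(q+1)/(d+2)$.

The list never becomes empty. Hence $r\le\log_2N$ if $d=2q$, and $r\le(q+2)\ln N$ if $d=q$. Apply Theorem 1 with $g=r+1$. ∎

## 6. A Modified Policy

The list of faces may be very long. The next policy needs neither the list nor $q$. In exchange, two geometric constants enter the bound logarithmically. For an index set $I$ put
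$$R_I=\{x\in R\mid a_i'x=b_i,\ i\in I\}.$$

*Policy* C. Let $K=1$ and start with $I=\{1,\dots,m\}$. At each choice, delete from $I$ all $i$ with $b_i-a_i'x>\delta(x)$, and take $C=R_I$.

Put $e(I)=\max_{i\in I}(b_i-a_i'z)$, with $e(\varnothing)=0$. Let $\chi\ge1$ and $\omega\in(0,\infty]$ be such that, for every $I$ containing the indices active at $z$,
$$\operatorname{dist}(z,R_I)\le\chi\,e(I)\quad\text{if }R_I\neq\varnothing,\qquad e(I)\ge\omega\quad\text{if }R_I=\varnothing .$$

Both constants can be chosen independently of $z$. For $\chi$ this is Hoffman's theorem [9]: the distance to the solution set of a consistent linear system is at most a constant times the largest violation. For $\omega$, note that $\min_{x\in R}\max_{i\in I}(b_i-a_i'x)$ is attained, and is positive when $R_I=\varnothing$.

**THEOREM 4.** *Let $q$ be the dimension of the smallest face containing $z$. Under Policy C all evaluations are at feasible points and, with $d=q$,*
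$$T(\varepsilon)\le\Lambda_q(\varepsilon)+6q+3\nu\Bigl(k_0+1+q\log_2(4\chi)+\log_2^+\frac{4\delta(x_0)}\omega\Bigr).$$
*For quadratic $F$ the bound holds for $T(0)$ with $\Lambda_q$ and $k_0$ omitted. Every infinite run is superlinear in the sense of Theorem 1(c).*

*Proof.* By (1), an index active at $z$ is never deleted, and $e(I)\le2\delta(x)$ at each choice. The nonempty trial sets therefore form a nondecreasing chain of faces of the smallest face containing $z$. In particular we may take $g=1$.

By (2), $\delta(x)$ is at least halved between successive choices. An empty trial set requires $\delta(x)\ge\omega/2$, so it is chosen at most $\log_2^+(4\delta(x_0)/\omega)$ times.

Suppose a nonempty $C$ is rejected and is chosen again $i\ge1$ choices later. By Lemma 2,
$$0<\operatorname{dist}(z,C)\le2\chi\,\delta(x)\le\tfrac23\,\chi\,2^{1-i}\operatorname{dist}(z,C).$$
Hence $2^i\le2\chi$, and $C$ is chosen at most $\log_2(4\chi)$ times. A rejected face does not contain $z$, so the chain has at most $q$ distinct rejected members. This bounds $r$, and Theorem 1 applies. ∎

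**COROLLARY 1.** *If $R$ is the nonnegative orthant and $z$ has $q$ positive components, Policy C gives*
$$T(\varepsilon)\le\Lambda_q(\varepsilon)+6q+3\nu\bigl(k_0+1+q\log_2(4\sqrt{q+1}\,)\bigr),$$
*regardless of $n$, the multipliers, and the size of the smallest positive component.*

*Proof.* No $R_I$ is empty, and $\operatorname{dist}(z,R_I)^2=\sum_{i\in I}z_i^2\le q\,e(I)^2$. Take $\omega=\infty$ and $\chi=\sqrt{q+1}$. ∎

## 7. A Lower Bound

We construct a polyhedron whose relevant faces are indexed by the leaves of a binary tree. An adversary makes the method spend, on average, a fixed multiple of $q$ evaluations on each level. Auxiliary letters of the earlier sections are reused here with new meanings.

Let $q\ge6$. Let $e_0,\dots,e_q$ be the unit vectors of $E^{q+1}$, and write $\hat y=(1,y)$ for $y\in E^q$. Let $y^\circ$ be the center of the cube $Y=[0,1]^q$, and define a symmetric matrix $Q^\circ$ by $\hat y'Q^\circ\hat y=\|y-y^\circ\|^2$.

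Fix $\zeta_*>0$ such that, for every symmetric $Q$ with $\|Q-Q^\circ\|\le2\zeta_*$, the function $\hat y'Q\hat y$ is strictly convex and has its minimizer $y(Q)$ in the interior of $Y$. For such $Q$ define $p=p(Q)$ and $v=v(Q)$ by
$$p_0=1,\quad Qp\in\operatorname{span}(e_0),\qquad v_0=0,\quad Qv-e_1\in\operatorname{span}(e_0).$$
Then $p=(1,y(Q))$. The two vectors are independent and depend smoothly on $Q$. Differentiating the equation for $p$ and multiplying by $v'$ shows that the derivative of $y_1(Q)$ in a symmetric direction $S$ is $-v'Sp$.

For a subspace $X$, let $H(Q,X)$ be the smaller singular value of $P_{X^\perp}[p,v]$.

**LEMMA 5.** *For every $\gamma>0$ and $0<\zeta\le\zeta_*/2$ there is $\tilde\gamma\in(0,\gamma]$ with the following property. Let $X,\tilde X$ be subspaces of dimension at most $(q-5)/2$. Let $Q,\Delta$ be symmetric and $t$ real, with*
$$\|Q-Q^\circ\|\le\zeta_*,\qquad H(Q,X)\ge\gamma,\qquad\|\Delta\|\le\tilde\gamma,\qquad|t-y_1(Q)|\le\tilde\gamma .$$
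*Then there is a symmetric $S$ such that*
$$SX=0,\qquad\|S\|\le\zeta,\qquad y_1(Q+\Delta+S)=t,\qquad H(Q+\Delta+S,\tilde X)\ge\tilde\gamma .$$

*Proof.* The span of $e_0,e_1,p,v,\tilde X$ and $QX$ has dimension at most $q-1$. Let $A$ have two orthonormal columns orthogonal to this span. For $0<\xi\le\gamma/2$ put
$$V=[p,v]+\xi A,\qquad U=P_{X^\perp}V,\qquad W=-\xi QA .$$
Then $U^+=(U'U)^{-1}U'$ has norm at most $2/\gamma$. The columns of $W$ are orthogonal to $X$, and $[p,v]'QA=0$. Hence $U'W=V'W=-\xi^2A'QA$ is symmetric. It follows that
$$S_1=WU^++(WU^+)'-(U^+)'U'WU^+$$
is symmetric and satisfies
$$S_1X=0,\qquad S_1V=W,\qquad\|S_1\|\le6\xi\|Q\|/\gamma .$$
Fix $\xi$, depending only on $q,\gamma,\zeta$, so that $\|S_1\|\le\zeta/2$.

For $Q_1=Q+S_1$ we have $Q_1V=Q[p,v]$. Thus $V=[p(Q_1),v(Q_1)]$ and $y_1(Q_1)=y_1(Q)$. Since $A'P_{\tilde X^\perp}V=\xi I$, we also have $H(Q_1,\tilde X)\ge\xi$.

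Next put
$$S_2=-(U^+)'\begin{pmatrix}0&1\\1&0\end{pmatrix}U^+ .$$
Then $S_2X=0$, $\|S_2\|\le4/\gamma^2$ and $v(Q_1)'S_2\,p(Q_1)=-1$. For small $\Delta$ and $\vartheta$, therefore,
$$y_1(Q_1+\Delta+\vartheta S_2)=y_1(Q)+\vartheta+O(\|\Delta\|+\vartheta^2),$$
$$H(Q_1+\Delta+\vartheta S_2,\tilde X)\ge\xi-O(\|\Delta\|+|\vartheta|),$$
with constants depending only on $q$ and $\gamma$.

Choose $\vartheta_0>0$ small, and then $\tilde\gamma\le\xi/2$ small relative to $\vartheta_0$. The intermediate value theorem gives $\vartheta\in[-\vartheta_0,\vartheta_0]$ for which the first expression equals $t$, while the second is at least $\xi/2$ and $\|\vartheta S_2\|\le\zeta/2$. Take $S=S_1+\vartheta S_2$. ∎

We now define the polyhedron. Let $L\ge1$, and let $D$ be a power of two with $L+1\le D\le2(L+1)$. Consider the binary tree with levels $0,\dots,L$. The nodes of level $l$ are numbered $0,\dots,2^l-1$, and node $j$ has children $2j$ and $2j+1$.

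To level $l$ we attach a space $Z_l$ consisting of $D$ orthogonal copies of $E^{q+1}$, called *slots*. For a node $\sigma$ with number $j$ on this level, let $\iota_\sigma:E^{q+1}\to Z_l$ be the embedding onto slot $j\bmod D$.

Let $r_l,\epsilon_l$ be positive parameters with $r_0=1/4$ and $5r_{l+1}\le r_l$. The root has center $1/2$. The children of a node $\sigma$ of level $l$ with center $t_\sigma$ have centers $t_\sigma\pm3r_{l+1}$. Define $\varphi_\sigma:Y\to E^{q+1}$ by
$$\varphi_{\sigma,i}(y)=\max\bigl\{0,\ \min\{\hat y_i,\ 2-|y_1-t_\sigma|/r_l\}\bigr\},\qquad i=0,\dots,q .$$
It equals $\hat y$ on the slab $Y_\sigma=\{y\in Y\mid|y_1-t_\sigma|\le r_l\}$ and vanishes for $|y_1-t_\sigma|\ge2r_l$. The supports belonging to the two children are disjoint and lie in $Y_\sigma$.

The map $\varphi_\sigma$ is continuous. It is affine on the cells into which $Y$ is cut by the zero sets of the affine functions
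$$2\pm(y_1-t_\sigma)/r_l-\xi,\qquad\xi\in\{0,1,y_1,\dots,y_q\}.$$
These zero sets meet $Y$ only in the two strips $r_l\le|y_1-t_\sigma|\le2r_l$.

Let $\psi_\sigma$ be a positive multiple of the sum of the absolute values of these functions. Take the multiple so large that its gradient jump across each wall exceeds the sum of those of the $\varphi_{\sigma,i}$. Then $\psi_\sigma+\sum_i\pm\varphi_{\sigma,i}$ is convex for every choice of signs.

With the sums over $\sigma$ running through level $l$, put
$$\varphi_l=\epsilon_l\sum_\sigma\iota_\sigma\varphi_\sigma,\qquad\varphi=(\varphi_0,\dots,\varphi_L),\qquad\psi=\sum_l\epsilon_l\sum_\sigma\psi_\sigma,$$
and
$$R=\bigl\{(y,w,s)\bigm|y\in Y,\ w\in Z_0\times\dots\times Z_L,\ \|w-\varphi(y)\|_1+\psi(y)\le s\bigr\}.$$

**LEMMA 6.** *For every choice of the parameters, $R$ is a polyhedron, and the number of its $q$-dimensional faces is at most*
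$$2^{L+4q+5}\bigl(4(L+1)^2(q+1)+1\bigr)^q .$$

*Proof.* The set $R$ is defined by $y\in Y$ and the inequalities $e'w+(\psi-e'\varphi)(y)\le s$, where $e$ runs through the vectors with entries $\pm1$. Each $\psi-e'\varphi$ is convex and piecewise affine, so $R$ is a polyhedron.

There are fewer than $2^{L+2}$ strips. They have disjoint interiors, and each is cut into at most $2^q$ cells. Counting also the slabs between them, we find that $Y$ is divided into at most $2^{L+q+3}$ cells on which $\varphi$ and $\psi$ are affine. Each cell is defined by at most $3q+2$ inequalities and so has at most $2^{3q+2}$ faces.

The part of $R$ over a cell is affinely isomorphic to the product of the cell and the cone $\{\|w\|_1\le s\}$. This cone has $k\le4(L+1)^2(q+1)$ extreme rays, and hence at most $(k+1)^q$ faces of dimension at most $q$.

A $q$-dimensional face of $R$ meets these parts in faces which cover it. One of them has dimension $q$, and its affine hull determines the given face. Multiplying the three counts proves the lemma. ∎

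**THEOREM 5.** *Let $q\ge6$ and $0<\mu<\eta$. There is $N_0(q)$, with $\log N_0(q)=O(q\log q)$, such that for every $N\ge N_0(q)$ there are a polyhedron $R$ with at most $N$ faces of dimension $q$ and a number $\varepsilon>0$ with the following property.*

*Suppose a deterministic method knows $R,q,\mu,\eta$ and evaluates $F$ and $\nabla F$ at no more than*
$$\frac{q-5}{30}\log_2N$$
*points, feasible or not. Then there is a quadratic $F$ satisfying Assumption I, with $z$ on a $q$-dimensional face, for which the output is at distance at least $\varepsilon$ from $z$.*

*Proof.* Put
$$L=\lfloor\tfrac12\log_2N\rfloor,\qquad a=\frac{q-5}4,\qquad T=\lfloor aL/3\rfloor .$$
If $\log N$ exceeds a sufficiently large multiple of $q\log q$, the bound of Lemma 6 is at most $4^L\le N$, and the method makes at most $T$ evaluations. We may assume that it makes exactly $T$. After scaling $F$, we may also assume $\mu=1-\rho$ and $\eta=1+\rho$.

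(i) *The objective functions.* For symmetric matrices $E=(E_0,\dots,E_L)$ with $\|E_l\|\le\rho$, let
$$F_E(y,w,s)=\tfrac12\|y-y^\circ\|^2+b'y+\tfrac12\sum_lw_l'(I+E_l)w_l+\tfrac12s^2+s .$$
The vector $b$ is fixed below. These functions satisfy Assumption I.

We take each $\epsilon_l$ so small that $\|\varphi_l\|\le2^{-l-2}$ on $Y$. At the point $(y,\varphi(y),\psi(y))$, every partial derivative with respect to $w$ then has modulus less than $1$. The derivative with respect to $s$ is at least $1$. For fixed $y$, this point therefore minimizes $F_E$ over $R$. The problem reduces to minimizing over $Y$ the convex function
$$f_E(y)=F_E(y,\varphi(y),\psi(y)).$$

Let $\sigma$ have level $l$. If the levels beyond $l$ are omitted from $\varphi$ and $\psi$, both become affine on $Y_\sigma$. The function $f_E$ then takes the form $\frac12\hat y'Q_\sigma(E)\hat y$ on $Y_\sigma$, which defines a symmetric matrix $Q_\sigma(E)$. For a leaf nothing is omitted.

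We need two facts about these matrices. First, $\varphi_l=\epsilon_l\iota_\sigma\hat y$ on $Y_\sigma$. So if $\tilde\sigma$ is $\sigma$ or one of its descendants, $Q_{\tilde\sigma}(E)$ depends on $E_l$ only through the additive term

$$\epsilon_l^2\,\iota_\sigma'E_l\,\iota_\sigma .\tag{7}$$

Second, let $\tilde\sigma$ be a child of $\sigma$, and fix $r_{l+1}$ and the earlier parameters. Then $Q_{\tilde\sigma}(E)-Q_\sigma(E)\to0$ as $\epsilon_{l+1}\to0$, uniformly in $E$.

(ii) *Choice of the parameters.* Given $\epsilon_0$, choose $b=O(\epsilon_0)$ so that $y(Q_{\rm root}(0))=y^\circ$. Take $\epsilon_0$ so small that $\|Q_{\rm root}(E)-Q^\circ\|\le\zeta_*/(L+1)$ for all $E$. Put $\gamma_{0,0}=H(Q_{\rm root}(0),\{0\})>0$.

For $l=0,\dots,L-1$ proceed as follows. Set
$$\zeta_l=\min\Bigl\{\frac{\zeta_*}2,\ \frac{\rho\,\epsilon_l^2}{4(T+1)}\Bigr\}.$$
For $k=0,\dots,T$, let $\gamma_{l,k+1}$ be the number which Lemma 5 assigns to $\gamma_{l,k}$ and $\zeta_l$. Put
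$$\gamma_{l+1,0}=\gamma_{l,T+1},\qquad r_{l+1}=\tfrac15\min\{r_l,\gamma_{l+1,0}\}.$$
Then choose $\epsilon_{l+1}$ so small that, for all $E$, the matrix of each node of level $l+1$ differs from that of its parent by at most $\min\{\gamma_{l+1,0},\zeta_*\}/(L+1)$.

This fixes $R$ independently of the method. Every $Q_\sigma(E)$ lies within $\zeta_*$ of $Q^\circ$. If $\sigma$ has level $l<L$ and $\tilde\sigma$ is $\sigma$ or a descendant, then

$$\|Q_{\tilde\sigma}(E)-Q_\sigma(E)\|\le\gamma_{l,T+1},\qquad|t_{\tilde\sigma}-t_\sigma|\le\gamma_{l,T+1}.\tag{8}$$

(iii) *The path in the tree.* At any time, let $\Pi_l$ project $Z_l$ onto the orthogonal complement of the $w_l$-components of the points queried so far. For $\sigma$ of level $l$, put $\Gamma_\sigma=\iota_\sigma'\Pi_l\iota_\sigma$, and call $\operatorname{tr}(I-\Gamma_\sigma)$ the *load* of $\sigma$ and of its slot. Let $X_\sigma$ be spanned by the eigenvectors of $\Gamma_\sigma$ with eigenvalues below $1/2$. If the load is at most $a$, then $\dim X_\sigma\le2a=(q-5)/2$.

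Let $\Psi(\sigma)$ be the sum, over $i=0,\dots,L-l$, of the mean load of the descendants $i$ levels below $\sigma$. The term $i=0$ is the load of $\sigma$ itself.

A query decreases no load, and it raises the total load of the slots of one level by at most $1$. The descendants $i$ levels below $\sigma$ have consecutive numbers, so at most a fraction $\max\{2^{-i},1/D\}$ of them use any one slot. Hence a query raises $\Psi(\sigma)$ by at most $2+(L+1)/D\le3$.

The adversary starts at the root. After each query, as long as the load of its node exceeds $a$, it moves to a child with the smaller value of $\Psi$. Since $\Psi(\sigma)$ is the load of $\sigma$ plus the mean of $\Psi$ over its children, each move lowers $\Psi$ by more than $a$.

Initially $\Psi=0$, always $\Psi\ge0$, and $3T\le aL$. The adversary therefore makes fewer than $L$ moves. After every query it rests at a node which is not a leaf and has load at most $a$.

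(iv) *The answers.* After $k$ queries, let $\sigma$ be the current node and $l$ its level. The adversary maintains matrices $E$ such that $F_E$ agrees with all answers given and

$$y_1(Q_\sigma(E))=t_\sigma,\qquad H(Q_\sigma(E),X_\sigma)\ge\gamma_{l,k},\qquad\max_j\|E_j\|\le\frac{k\rho}{T+1}.\tag{9}$$

For $k=0$ this holds with $E=0$.

Suppose a further point is queried. Let $\tilde\sigma$ be the node reached in (iii), and let $\tilde X$ be its subspace, computed with the new point included. The symbols $\Pi_l,\Gamma_\sigma,X_\sigma$ keep their values from before the query.

By (8) and (9), Lemma 5 applies with
$$Q=Q_\sigma(E),\qquad X=X_\sigma,\qquad\Delta=Q_{\tilde\sigma}(E)-Q_\sigma(E),\qquad t=t_{\tilde\sigma}.$$
It gives a matrix $S$ with $\|S\|\le\zeta_l$. Let $\Gamma^\dagger$ invert $\Gamma_\sigma$ on $X_\sigma^\perp$ and vanish on $X_\sigma$. Add to $E_l$ the symmetric matrix
$$\epsilon_l^{-2}\,\Pi_l\,\iota_\sigma\Gamma^\dagger S\,\Gamma^\dagger\iota_\sigma'\,\Pi_l .$$

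This matrix has norm at most $4\zeta_l/\epsilon_l^2\le\rho/(T+1)$. It annihilates the $w_l$-components of all earlier points, so no earlier value or gradient changes. By (7) and $SX_\sigma=0$, it adds exactly $S$ to $Q_{\tilde\sigma}(E)$.

The numbers $\gamma_{l,k}$ do not increase with $l$ or $k$. Hence (9) holds for $\tilde\sigma$ and $k+1$. The new query is answered with the modified $F_E$.

(v) *Conclusion.* After $T$ queries, choose two sibling leaves below the current node. For each of them separately, apply the modification in (iv) once more, with that leaf as $\tilde\sigma$ and with $\tilde X=\{0\}$. This gives two admissible quadratics, both consistent with all answers.

In each case $y(Q_{\tilde\sigma}(E))$ is interior to $Y_{\tilde\sigma}$. It is thus a local, and hence the global, minimizer of the convex function $f_E$. The two solutions differ by $6r_L$ in the coordinate $y_1$. So the output is at distance at least $\varepsilon=3r_L$ from one of them.

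Finally, let $\bar b$ be the gradient of $\psi$ on $Y_{\tilde\sigma}$. Consider the face of $R$ on which $s-\bar b'y$ is least. It consists of points of the form $(y,\varphi(y),\psi(y))$, so it projects injectively into $E^q$. By convexity of $\psi$, it contains all such points with $y\in Y_{\tilde\sigma}$. It therefore has dimension $q$ and contains $z$. ∎

**COROLLARY 2.** *Fix $0<\mu<\eta$, and let $q\ge6$ and $N\ge N_0(q)$. Consider quadratic problems satisfying Assumption I, in any number of variables, whose feasible polyhedron has at most $N$ faces of dimension $q$ and whose solution lies on one of them. The least worst-case number of gradient evaluations with which a deterministic method can solve these problems exactly is $\Theta(q\log N)$, with constants depending only on $\kappa$.*

*Proof.* Combine Theorem 5 with Theorem 3 for $d=2q$, noting that $\nu=O(\sqrt\kappa\log(\kappa q))$. ∎
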